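# On Convergence of the Method of Relaxations with Randomly Placed Labels: Tight Bounds for Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marié and Herbster proposed steepest coordinate descent algorithms for plain, regularized and zero-sum interpolation on a graph. With $n$ vertices, a constant fraction of them labelled, their step counts are of order $n^4$, $n^2$ and $n^4$. We determine how far these improve when the $l$ labelled vertices are drawn uniformly at random, while the connected simple unweighted graph and the starting point remain worst case. Let $l$ be at most a small constant times $n$, and let $\epsilon\le 1/n$. The expected number of steps needed to reduce the maximum error by a factor $\epsilon$ is then $\Theta(\tau\log(1/\epsilon))$, where $\tau$ is respectively $n^4/l^3$, $n^2/l$ (for a fixed regularization weight in $(0,1]$) and $n^4/l^2$. The lower bounds hold for every placement of the labels. For plain interpolation with a constant label fraction, we also show that update orders fixed before the labels are drawn lose a factor $\log^3 n$ in the worst case, and we find the worst-case normalized Dirichlet eigenvalue with its exact leading constant.

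**Keywords:** Semi-supervised learning on graphs, method of relaxations, lower bounds, random walks.

## 1 Introduction

In *semi-supervised learning on a graph*, labels are known at a few vertices and are extended to the others by minimizing an energy [ZGL03]. The *method of relaxations* computes this extension one vertex at a time. Marié and Herbster [MH06] analyze the version that always updates the steepest vertex. They apply it to harmonic interpolation (**P1**), to a regularized variant (**P2**), and to interpolation by a function of zero sum (**P3**). For a constant ratio $l/n$ they obtain $O(n^4)$, $O(n^2)$ and $O(n^4)$ steps, up to the logarithm of the tolerance.

If an adversary chooses the labelled vertices, the exponent 4 for (**P1**) cannot be lowered. Amir, Nazarov and Peres [ANP25] prove an $\Omega(n^4)$ bound for every order of averaging steps, and Gan, Peres and Zuo [GPZ25] carry it over to graphs with boundary values. The latter also relate the uniformly random order to the largest hitting time of the boundary. In learning, however, the labelled vertices are usually a random sample. Their hitting times have been studied on random geometric graphs, for statistical purposes [CST23]. Here we keep the random sample and let the graph be arbitrary.

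We find the exact order of convergence of all three algorithms in this setting (Theorem 1). With a small constant fraction of labels, the three orders become $n$, $n$ and $n^2$. The last is unexpected. The spectral bounds of [MH06] favor (**P3**) over (**P1**) by a factor of about $n/l$, yet its true worst case is *slower* by a factor $l$. We prove this with a graph on which the steepest rule never selects four fifths of the vertices. We then show that, for (**P1**), no order chosen before the labels matches the steepest rule (Theorem 2).

The upper bounds in Theorem 1 are short combinations of known tools: weighted residual norms [FS22], strong convexity in the $l_1$-norm [NSL+15], and a random walk estimate of Barnes and Feige [BF96]. The main new arguments are the lower bound for (**P3**) and a tail bound with the sharp rate for the time a walk takes to discover vertices.

Sect. 2 fixes notation and Sect. 3 studies random labelled sets. The algorithms are analyzed in Sect. 4, and Sect. 5 shows how to repair the algorithm for (**P3**).

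## 2 Notation

The graph $G$ is connected, simple and unweighted. It has vertex set $V$ of size $n\ge3$, degrees $d_i$ and Laplacian $\mathbf L$, and we write $i\sim j$ for adjacent vertices. The labelled set $K$ has size $l$, with $1\le l\le n/2$. We put $U=V\setminus K$ and $m=n-l$, and $d_i^{(K)}$ is the number of labelled neighbors of $i$. The principal submatrix of $\mathbf L$ on a set $S$ is $\mathbf L|_S$, and the $\mathbf e_i$ are the coordinate vectors.

A *random* $K$ is uniform among the sets of size $l$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Graphs and Random Labels

For a simple random walk on $G$, let $Y_j$ be the first time at which $j$ distinct vertices have been visited. We use the following known facts.

1. *Minimum principle.* Let $S\subsetneq V$ and $a\ge0$. If $(\mathbf L+a\mathbf I)\mathbf f\ge0$ on $S$, and $\mathbf f\ge0$ at the outside neighbors of $S$, then $\mathbf f\ge0$ on $S$. In particular $(\mathbf L|_S+a\mathbf I)^{-1}$ has nonnegative entries.
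2. The largest entry in row $v$ of $(\mathbf L|_S)^{-1}$ is the diagonal one. It is the effective resistance from $v$ to $V\setminus S$, and so is at most the distance from $v$ to $V\setminus S$ [DS00]. Consequently expected hitting times are at most $n^3$.
3. For every starting vertex and every $j\le n$, we have $\mathbb E\,Y_j\le Cj^3$ [BF96].
4. The largest expected hitting time in a connected graph with at most $j$ vertices is $B_j=(4/27+o(1))j^3$ [BW90].

Fix an ordering of $V$, and let $N$ be the rank of the first vertex that belongs to a random $K$. The law of $N$ does not depend on the ordering. Comparison with a geometric variable gives, for positive integers $j$ and $s$,
$$\Pr(N>j)\le(1-l/n)^j,\qquad \mathbb E\,N^s\le s!\,(n/l)^s. \tag{1}$$
If the ordering is that of the first visits of a walk independent of $K$, then $N$ is independent of the walk, and the walk first hits $K$ at time $Y_N$.

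**Lemma 1.** *Let $0\le a\le1$, let $(H_i)_{i\in U}$ solve*
$$H_i=1+\frac1{d_i+a}\sum_{j\in U,\ j\sim i}H_j, \tag{2}$$
*and put $H=\sum_i H_i$. Then $H\le n^4$, and for random $K$,*
$$\mathbb E\,H\le \frac{Cn^4}{l^3+aln^2}.$$

*Proof.* Run a walk from $i$, and kill it with probability $a/(d_v+a)$ whenever it leaves a vertex $v$. Then $H_i$ is the expected number of steps until the walk is killed or reaches $K$, so $H_i\le n^3$. Put $H_i=0$ on $K$. By Fact 3 and (1),
$$\mathbb E\,H_i\le \mathbb E\,Y_N\le C\,\mathbb E\,N^3\le C(n/l)^3.$$

Now let $a>0$, and count the steps made alive before time $Y_j$. A step from a vertex of degree below $2j$ kills the walk with probability at least $a/(2j)$, so on average there are at most $2j/a$ such steps. Any other step discovers a new vertex with probability at least $1/2$, so on average there are at most $2j$ of those. Hence $\mathbb E\,H_i\le4\,\mathbb E\,N/a\le 4n/(al)$. Take the smaller of the two bounds and sum over $i$. □

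**Lemma 2.** *There is a number $W=W(G,K)$ such that $\|\mathbf x\|_1^2\le W\,\mathbf x^\top\mathbf L\mathbf x$ whenever $\mathbf x$ vanishes on $K$, and $\mathbb E\,W\le36n^3/l^2$ for random $K$.*

*Proof.* Take the depth-first tour of a spanning tree, which uses each tree edge twice. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. An unmarked visit of even depth comes just after a marked visit, and one of odd depth comes just before a marked visit. Successive marks are therefore at most three steps apart.

The marks arrange $V$ in a cycle. By the Cauchy–Schwarz inequality, the sum of the squared differences of $\mathbf x$ around this cycle is at most $6\,\mathbf x^\top\mathbf L\mathbf x$.

The set $K$ cuts the cycle into arcs with $n_1,\dots,n_l$ edges. If the squared differences on arc $j$ sum to $s_j$, then $|\mathbf x|$ sums to at most $n_j^{3/2}s_j^{1/2}$ on that arc. So we may take $W=6\sum_j n_j^3$.

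Let $N_v$ be the rank of the first labelled vertex when the cycle is read from $v$. Along arc $j$ these ranks take the values $1,\dots,n_j$. Thus $W\le18\sum_vN_v^2$, and (1) completes the proof. □

*Note:* this cycle is the classical Hamiltonian cycle in the cube of a tree [Sek60]. A similar linear ordering is used for graph prediction in [HLP08].

The next lemma is proved in Appendix A.

**Lemma 3.** *For every $\eta\in(0,1)$ there is $j_\eta$ such that, for every graph, every starting vertex, $j_\eta\le j\le n$ and $t\ge0$,*
$$\Pr(Y_j>t)\le(ej)^{54/\eta}\exp\Big(-(1-\eta)\frac{27\,t}{4j^3}\Big).$$

## 4 Relaxation Algorithms

### 4.1 Learning on a Graph

The three problems of [MH06] concern functions $\mathbf g$ that take given real values $\mathbf y$ on $K$:

- (**P1**) minimize $\mathbf g^\top\mathbf L\mathbf g$;
- (**P2**) minimize $\mathbf g^\top(\mathbf L+a\mathbf I)\mathbf g$, where we take $0<a\le1$;
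- (**P3**) minimize $\mathbf g^\top\mathbf L\mathbf g$ subject to $\sum_i g_i=0$.

Put $a=0$ for (**P1**) and (**P3**). Let $\mathbf g^*$ be the solution and $\mathbf g$ a feasible point. The *error* $\mathbf x=\mathbf g-\mathbf g^*$ vanishes on $K$, and we also regard it as a vector on $U$. For (**P3**) it has sum zero. Define
$$\mathbf M=\mathbf L|_U+a\mathbf I,\qquad \mathbf r=\mathbf M\mathbf x,\qquad \mathcal E=\mathbf x^\top\mathbf M\mathbf x .$$
We call $\mathbf r$ the *residual* and write $\bar r$ for its mean over $U$. The *energy* $\mathcal E$ is the excess of the objective over its minimum.

A step at $i\in U$ is an exact line search along $\mathbf q_i=\mathbf e_i$ for (**P1**) and (**P2**), and along $\mathbf q_i=\mathbf e_i-\mathbf 1/m$ for (**P3**). These are the update rules (19)–(22) of [MH06]. With $T_i=\mathbf q_i^\top\mathbf r$ and $\gamma_i=\mathbf q_i^\top\mathbf M\mathbf q_i$, the step is
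$$\mathbf x^+=\mathbf x-\delta\mathbf q_i,\qquad \delta=T_i/\gamma_i,\qquad \mathcal E^+=\mathcal E-\gamma_i\delta^2. \tag{3}$$
For (**P1**) and (**P2**), $T_i=r_i$ and $\gamma_i=d_i+a$. For (**P3**), $T_i=r_i-\bar r$ and
$$\gamma_i=d_i-\frac{2d_i^{(K)}}m+\frac1{m^2}\sum_{j\in U}d_j^{(K)}\ \in\ [d_i-2,\ d_i+1]. \tag{4}$$

The *steepest rule* selects a vertex whose *tension* $|T_i|$ equals $T:=\max_j|T_j|$. Let $k(\epsilon)$ be the least $k$ such that $\|\mathbf x^{(j)}\|_\infty\le\epsilon\|\mathbf x^{(0)}\|_\infty$ for all $j\ge k$, for every feasible start and every way of breaking ties.

**Theorem 1.** *Put*
$$\tau=\frac{n^4}{l^3+aln^2}\ \text{ for }(\mathbf{P1})\text{ and }(\mathbf{P2}),\qquad \tau=\frac{n^4}{l^2}\ \text{ for }(\mathbf{P3}).$$
*There are absolute constants $C,c>0$ such that the following hold for each problem.*

1. *For every $G$, random $K$ and $0<\epsilon\le1/2$, we have $\mathbb E\,k(\epsilon)\le C\tau\log(n/\epsilon)$.*
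2. *If $l\le cn$, there is a graph with $n$ vertices on which $k(\epsilon)\ge c\tau\log(1/\epsilon)$ for every $K$ of size $l$ and every $0<\epsilon\le c$. For (**P1**) and (**P2**) this remains true under any rule for selecting the vertices.*

The proof occupies Sects. 4.2 and 4.3. Both lower bounds use the following consequence of (3) and the Cauchy–Schwarz inequality. If $\gamma_i\ge\gamma$ on a set $S$, then over $k$ steps starting from energy $\mathcal E$,
$$\sum_{\text{steps in }S}|\delta|\le\sqrt{k\mathcal E/\gamma}. \tag{5}$$

### 4.2 Problems (P1) and (P2)

**Upper Bound.** We use the weighted residual argument of [FS22, Theorem 4], with weights given by Lemma 1. Let $\Psi=\sum_iH_i|r_i|$. A step at $i$ sets $r_i$ to zero and adds $r_i/(d_i+a)$ to the residual of each unlabelled neighbor. By (2), a steepest step gives
$$\Psi^+\le\Psi-T\le(1-1/H)\Psi .$$
Equation (2) also says that $H_i=\sum_j(\mathbf M^{-1})_{ij}(d_j+a)$. So $H_i$ dominates every entry in row $i$ of the symmetric matrix $\mathbf M^{-1}$, and
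$$\|\mathbf x\|_\infty\le\Psi\le2n^5\|\mathbf x\|_\infty .$$
Hence $k(\epsilon)\le\lceil H\log(2n^5/\epsilon)\rceil$, and Lemma 1 gives part 1. □

**Lower Bound.** Let $h\ge4$. A *lollipop* consists of a path $v_1,\dots,v_h$ and a clique $Q$ on $2h$ further vertices, one of which is joined to $v_h$. It is attached to a root $o$ by the edge $ov_1$. Let $G(n,h)$ consist of $b=\lfloor(n-1)/(3h)\rfloor$ lollipops attached to one root, with any remaining vertices attached to the root as leaves. A lollipop is *free* if none of its $3h$ vertices is labelled.

**Lemma 4.** *Start from $\mathbf x=\mathbf 1$ on $U$ and update vertices in any order. Put $\kappa=\lfloor h^4/(4+12ah^2)\rfloor\ge1$. If $\|\mathbf x\|_\infty\le\epsilon\le1/4$ at some time, then every free lollipop has received at least $\frac\kappa2\log_2(1/\epsilon)$ steps.*

*Proof.* Each update is linear and preserves the pointwise order, so the error at $o$ stays nonnegative. The error on a free lollipop is therefore bounded below by that of an isolated lollipop whose root is held at zero.

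In this isolated system, let $\boldsymbol\varphi$ equal $1$ on $Q$ and have zero residual on the path. By the minimum principle $0\le\boldsymbol\varphi\le1$, so its residual is nonnegative everywhere. Comparison with linear interpolation along the path shows that its energy is at most $1/h+3ah$.

Run at most $\kappa$ steps from $\boldsymbol\varphi$. Values and residuals remain nonnegative. By (5) with $\gamma=h$, the sum of the values on $Q$ falls by at most $h/2$. For $i\in Q$, the inequality $r_i\ge0$ then gives
$$(2h+2)x_i\ge(d_i+a+1)x_i\ge\sum_{j\in Q}x_j\ge\frac{3h}2 .$$
So $x_i\ge1/2$ on $Q$, and the minimum principle on the path yields $\mathbf x\ge\boldsymbol\varphi/2$.

By linearity and order preservation, any $k$ steps leave $\mathbf x\ge2^{-\lceil k/\kappa\rceil}\boldsymbol\varphi$. The claim follows. □

Take $h=\lfloor(n-1)/(6l)\rfloor$, so that $b\ge2l$. For every $K$, at least $l$ lollipops are free. Since $l\kappa\ge c\tau$, part 2 follows. □

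*Note:* for (**P1**) this start is simply $\mathbf g^{(0)}=\mathbf 0$ on $U$, with all labels equal to $-1$.

### 4.3 Problem (P3)

**Upper Bound.** We argue in the $l_1$-norm, as in [NSL+15]. Since $\mathbf x$ has sum zero, Lemma 2 gives
$$\mathcal E=\sum_ix_iT_i\le T\|\mathbf x\|_1\le T\sqrt{W\mathcal E}.$$
By (3) and (4), each step removes at least $T^2/n\ge\mathcal E/(nW)$ from the energy. Also $\|\mathbf x\|_\infty^2/n\le\mathcal E\le2n^2\|\mathbf x\|_\infty^2$. Hence $k(\epsilon)\le\lceil nW\log(2n^3/\epsilon^2)\rceil$, which gives part 1. □

**A Slow Graph.** We will arrange that most vertices are never selected, so that they move only through the common shift $\delta/m$ in (3). This shift also displaces a large clique, which must be moved back in very small steps.

Let $h$ be the largest multiple of $8$ not exceeding $n/(500l)$, and assume $h\ge8$. A *broom* is a path $v_1,\dots,v_h$ with $20h$ leaves joined to $v_h$. Attach $\lfloor0.95n/(21h)\rfloor$ brooms by their vertices $v_1$ to a common root $o=v_0$. All vertices outside the brooms, including $o$, form a clique $Q$. Thus $0.05n\le|Q|\le0.092n$.

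Fix any $K$ of size $l$, and call a broom *free* if it contains no labelled vertex. The other brooms hold at most $21hl\le0.042n$ vertices. Let $P$ be the set of leaves of free brooms, and let $A=U\setminus P$. Then
$$|P|\ge4n/5,\qquad |A|\le|P|/4,\qquad |A|\le m/5 .$$

Define $\mathbf f$ to be $0$ at $o$ and $1$ on the rest of $Q$. On each broom put $f(v_j)=\sum_{i=1}^j(21h-i+1)$, and give the leaves the value $F=f(v_h)+1$. Direct substitution shows that
$$(\mathbf L\mathbf f)_i=1\quad(i\ne o),\qquad 0\le\mathbf f\le F\le21h^2. \tag{6}$$

**Lemma 5.** *There are numbers $\beta_i\in[0,1]$ such that a vector $\mathbf x$ on $U$ has sum zero if and only if*
$$-\sum_{j\in P}r_j=\sum_{i\in A}\beta_ir_i,\qquad\text{or equivalently}\qquad m\bar r=\sum_{i\in A}(1-\beta_i)r_i. \tag{7}$$

*Proof.* Let $\mathbf w=\mathbf M^{-1}\mathbf 1\ge0$, extended by zero on $K$. The function $w_o+\mathbf f-\mathbf w$ is harmonic on $U\setminus\{o\}$, zero at $o$ and nonnegative on $K$. By the minimum principle it is nonnegative everywhere, and it vanishes on each free broom.

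So $\mathbf w$ attains its maximum $w_o+F$ at every vertex of $P$. Put $\beta_i=w_i/(w_o+F)$ and use $\mathbf 1^\top\mathbf x=\mathbf w^\top\mathbf r$. □

**An Invariant Cone.** Call $\mathbf x$ *admissible* if it has sum zero, takes a constant value $-\sigma$ on $P$, and has $\mathbf r\ge0$ on $A$. For such an error put $R=\max_Ar_i$, and define $\mathbf z=\mathbf x+\sigma\mathbf 1$ on all of $V$. Then
$$\mathbf z=0\text{ on }P,\qquad \mathbf z=\sigma\text{ on }K,\qquad \mathbf L\mathbf z=\mathbf r\text{ on }U,\qquad \sum_{i\in A}z_i=m\sigma .$$

**Lemma 6.** *Let $\mathbf x$ be admissible, with $R>0$. Then*
$$0\le\mathbf z\le42h^2T,\qquad \mathcal E\le9nh^2T^2. \tag{8}$$
*Every steepest step is taken at some $i\in A$, has $\delta>0$, and leaves the error admissible. On $U$ it changes $\mathbf z$ only by lowering $z_i$ by $\delta$. It lowers no residual other than $r_i$, and raises the residual of each unlabelled neighbor of $i$ by at least $\delta$.*

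*Proof.* The minimum principle on $A$ gives $\mathbf z\ge\min(0,\sigma)$. If $\sigma$ were negative, we would have $m\sigma\ge|A|\sigma$, which is false. So $\sigma\ge0$ and $\mathbf z\ge0$.

On a free broom put $\Delta_j=z(v_{j-1})-z(v_j)$ for $1\le j\le h$, and $\Delta_{h+1}=20h\,z(v_h)$. Each leaf of this broom has residual $-z(v_h)$, and
$$r(v_j)=\Delta_{j+1}-\Delta_j\in[0,R]. \tag{9}$$
Hence $\Delta_{h+1}-hR\le\Delta_j\le\Delta_{h+1}$. Summing over $j\le h$ gives
$$\xi\le z(v_h)\le\xi+R/20,\qquad\text{where }\xi=\frac{z_o}{20h^2+1}.$$

By (7), $|P|\xi\le|A|R$ and $0\le m\bar r\le|A|R$. So $\xi\le R/4$ and $0\le\bar r\le R/5$. The tension at a vertex of $P$ is therefore at most
$$R/4+R/20+R/5=R/2 .$$
On $A$, every $T_i$ is at least $-R/5$, and the largest is $R-\bar r\ge4R/5$. Thus the selected vertex $i$ lies in $A$, and $T_i=T\ge4R/5$.

The step preserves the zero sum and constancy on $P$, and it changes $\mathbf z$ as stated. For $j\ne i$,
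$$r_j^+=r_j+\delta\,\mathbb 1[j\sim i]+\delta\,d_j^{(K)}/m .$$
Exact line search gives $r_i^+=\bar r^+$. Then (7) gives $mr_i^+\ge(1-\beta_i)r_i^+$, so $r_i^+\ge0$. The new error is admissible.

It remains to prove the upper bounds in (8). By (6) and the minimum principle on $U\setminus\{o\}$, we have $\mathbf z\le z_o+\sigma+R\mathbf f$. Here $z_o\le21h^2R/4$ and $\sigma\le\frac15\max\mathbf z$. Therefore
$$\max\mathbf z\le(5/4)^2\,21h^2R\le(5/4)^3\,21h^2T\le42h^2T .$$
Finally the $T_i$ sum to zero, so $\mathcal E=\sum_Ux_iT_i=\sum_Az_iT_i\le9nh^2T^2$. □

**Lower Bound.** Start with $\mathbf r=1$ on $A$, and with $\mathbf r$ equal on $P$ to the constant that satisfies (7). By symmetry among the leaves of free brooms, $\mathbf x^{(0)}=\mathbf M^{-1}\mathbf r$ is constant on $P$. So it is admissible.

Let $\theta$ be the smallest value of $T$ up to and including the current time. Note that $\theta\le1$.

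**Lemma 7.** *At all times the error is admissible with $R>0$, and $z_i\ge10^{-4}h^2\theta$ for every $i\in Q$.*

*Proof.* We show by induction that the error is admissible and that, on each free broom,
$$r(v_j)+r(v_{j+1})\ge\theta/3>0\qquad(1\le j\le h-2). \tag{10}$$
This holds initially. If it holds now, then $R>0$ and Lemma 6 applies. A step at $v_j$ or $v_{j+1}$ has $\gamma_i\le3$, so it leaves the other vertex with residual at least $T/3$. Any other step does not decrease the sum in (10). In particular $R$ stays positive, and so does $T\ge 4R/5$. This completes the induction.

By (9) and (10), $\Delta_{j+2}-\Delta_j\ge\theta/3$. Put $u=h/4$, an even integer. For $u\le j\le3u$,
$$2z(v_j)-z(v_{j-u})-z(v_{j+u})=\sum_{i=j-u+1}^{j}(\Delta_{i+u}-\Delta_i)\ge\frac{u^2\theta}6 .$$
Since $\mathbf z\ge0$, this gives $z(v_j)\ge h^2\theta/192$. There are at least $|P|/40\ge n/50$ such vertices, so $\sigma\ge10^{-4}h^2\theta$.

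Outside the free brooms, the minimum principle gives $\mathbf z\ge\min(\sigma,z_o)$. We are done unless $z_o<\sigma$. In that case $o$ is unlabelled and minimizes $\mathbf z$ outside the free brooms, so $r_o\ge0$ forces $\Delta_1\ge0$ on some free broom. By (9) all $\Delta_j$ on that broom are nonnegative, whence $z_o\ge z(v_u)\ge h^2\theta/192$. □

Let $Z=\sum_{i\in Q\cap U}z_i$. Because $h\ge8$ we have $n\ge4000\,l$. So $|Q\cap U|\ge0.04n$, and $\gamma_i\ge0.04n$ on $Q\cap U$. The energy never increases, so (8) and Lemma 7 give at all times
$$\mathcal E\le9nh^2\theta^2,\qquad Z\ge4\cdot10^{-6}\,nh^2\theta .$$

By (5), the next $k$ steps lower $Z$ by at most $15h\theta\sqrt k$. This is at most $Z/2$ when $k\le\kappa':=\lfloor10^{-14}n^2h^2\rfloor$. If $l/n$ is small enough, then $\kappa'\ge1$ and $\kappa'\ge cn^4/l^2$. We conclude that $Z^{(k)}\ge2^{-\lceil k/\kappa'\rceil}Z^{(0)}$.

Now $\|\mathbf x\|_\infty\ge Z/(2n)$ at all times, while $\|\mathbf x^{(0)}\|_\infty\le\max\mathbf z^{(0)}\le42h^2\theta^{(0)}$. Thus
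$$\|\mathbf x^{(k)}\|_\infty\ge10^{-8}\,2^{-\lceil k/\kappa'\rceil}\,\|\mathbf x^{(0)}\|_\infty .$$
This completes the proof of Theorem 1. □

*Note:* confining a greedy rule to a fixed set of directions is in the spirit of the exact recovery condition of [Tro04]. Invariant (10) adapts the chip-firing argument that each edge retains a chip [BLS91].

### 4.4 Orders Fixed in Advance

For (**P1**) with a constant fraction of random labels, the steepest rule needs $O(n\log(n/\epsilon))$ steps in expectation. We compare it with *fixed orders*. These are sequences of vertices, deterministic or random, that may depend on $G$ but are independent of $K$. A step at a labelled vertex is counted and does nothing.

Let $\boldsymbol\Pi$ be the transition matrix of the simple random walk, restricted to $U$. Its spectral radius is $1-\lambda$, where
$$\lambda=\min_{\mathbf x\ne\mathbf 0,\ \mathbf x|_K=0}\ \frac{\mathbf x^\top\mathbf L\mathbf x}{\sum_id_ix_i^2}.$$

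**Theorem 2.** *Fix $0<p<1/2$, let $K$ be random with $l=\lceil pn\rceil$, and put*
$$\nu=\log\frac1{1-p},\qquad \Lambda_n=\frac4{27}\Big(\frac{\log n}{\nu}\Big)^3 .$$
*Fix $\eta\in(0,1)$, and let $0<\epsilon=\epsilon(n)\le1/4$. The following hold for (**P1**) with probability tending to one as $n\to\infty$.*

1. *On any given sequence of graphs, $1/\lambda\le(1+\eta)\Lambda_n$, and a cyclic order reduces the maximum error by a factor $\epsilon$ within $Cn\Lambda_n\log(n/\epsilon)$ steps.*
2. *On a certain sequence of graphs, $1/\lambda\ge(1-\eta)\Lambda_n$, and any given fixed order needs at least $cn\Lambda_n\log(1/\epsilon)$ steps from $\mathbf x^{(0)}=\mathbf 1$.*

*Proof of part 1.* Put
$$J=\frac{(1+\eta)\log n}\nu,\qquad \alpha=(1-\eta)\frac{27}{4J^3},\qquad t=\Big\lceil\frac{\nu J}{3\alpha}\Big\rceil .$$
We bound $\Pr(Y_N>t)$, using the independence of $N$ and the walk. For $J/2\le j\le2J$ write $u=j/J$. By (1) and Lemma 3,
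$$\Pr(N=j)\Pr(Y_j>t)\le J^{O(1)}\exp\Big(-\nu J\Big(u+\frac1{3u^3}\Big)\Big)\le J^{O(1)}e^{-4\nu J/3},$$
with implied constants depending only on $p$ and $\eta$.

The values $N>2J$ contribute at most $e^{\nu-2\nu J}$. The values $N<J/2$ contribute at most $\Pr(Y_{\lceil J/2\rceil}>t)$, which is at most $J^{O(1)}e^{-2\nu J}$ for large $n$. Summing over starting vertices,
$$\mathbb E(1-\lambda)^t\le\mathbb E\,\mathbf 1^\top\boldsymbol\Pi^t\mathbf 1\le nJ^{O(1)}e^{-4\nu J/3}.$$
Since $(1-\alpha)^{-t}=(1+o(1))e^{\nu J/3}$, Markov's inequality gives $\Pr(\lambda\le\alpha)\le J^{O(1)}n^{-\eta}\to0$. As $\eta$ is arbitrary, this proves the eigenvalue bound.

The vectors $\boldsymbol\Pi^s\mathbf 1$ decrease with $s$. So if $|\mathbf x|\le\boldsymbol\Pi^s\mathbf 1$ before a sweep through the vertices, this remains true during the sweep, and $|\mathbf x|\le\boldsymbol\Pi^{s+1}\mathbf 1$ after it. The matrix $\boldsymbol\Pi$ is self-adjoint for the weights $d_i$, which sum to at most $n^2$. Hence $\|\boldsymbol\Pi^s\mathbf 1\|_\infty\le n(1-\lambda)^s$, which gives the step count.

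*Proof of part 2.* Take $G(n,h)$ with $h=\lfloor(\log n-2\log\log n)/(3\nu)\rfloor$. Each of its $b$ lollipops is free with probability
$$\prod_{i=0}^{3h-1}\Big(1-\frac l{n-i}\Big)\ge(1-o(1))\frac{\log^2n}n ,$$
and these events are pairwise negatively correlated. By Chebyshev's inequality, any prescribed family of at least $b/2$ lollipops contains a free one with probability tending to one.

On a free lollipop take the function $\boldsymbol\varphi$ of Lemma 4, extended by zero. Its Rayleigh quotient gives $1/\lambda\ge 2h^2(2h-1)=(1-o(1))\Lambda_n$.

Finally, condition on the fixed order and consider its first $k$ steps. At least half of the lollipops receive at most $2k/b$ of them, and with probability tending to one, one of these is free. By Lemma 4 the maximum error then exceeds $\epsilon$ throughout, provided $k<\frac14b\kappa\log_2(1/\epsilon)$. Here $b\kappa\ge cnh^3\ge cn\Lambda_n$. □

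### 4.5 Summary

**Table 1.** Worst-case steps per factor $\log(1/\epsilon)$, for $\epsilon\le1/n$, $l\le cn$ and fixed $a\in(0,1]$ in (**P2**).

| Pb. | Order | [MH06], any $K$, constant $l/n$ | Random $K$ | Random $K$, constant $l/n$ |
|---|---|---|---|---|
| **P1** | steepest | $O(n^4)$ | $\Theta(n^4/l^3)$ | $\Theta(n)$ |
| **P2** | steepest | $O(n^2)$ | $\Theta(n^2/l)$ | $\Theta(n)$ |
| **P3** | steepest | $O(n^4)$ | $\Theta(n^4/l^2)$ | $\Theta(n^2)$ |
| **P1** | best fixed | – | – | $\Theta(n\log^3n)$ |

The new bounds in the first three rows are in expectation. The last row holds with probability tending to one.

## 5 Discussion and Remarks

**Repairing the Algorithm for (P3).** The loss of a factor $l$ is due to the selection rule. Suppose we select the vertex with the largest decrease $\Gamma=\max_iT_i^2/\gamma_i$, which is the Gauss–Southwell–Lipschitz rule of [NSL+15]. Put $s_i=\sqrt{d_i}$. Since $s_is_j\le(d_i+d_j)/2$, we have $\mathbf s^\top\mathbf M^{-1}\mathbf s\le H$. Also $\gamma_i\le2d_i$, and replacing $\mathbf x$ by $|\mathbf x|$ does not increase the energy. Therefore
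$$\mathcal E=\sum_ix_iT_i\le\sqrt{2\Gamma}\;\mathbf s^\top|\mathbf x|\le\sqrt{2\Gamma H\mathcal E}.$$
Each step thus removes at least a fraction $1/(2H)$ of the energy. By Lemma 1, this rule solves (**P3**) with random labels in $O((n^4/l^3)\log(n/\epsilon))$ expected steps.

**Choosing the Labels.** The lower bounds of Theorem 1 hold for every $K$. So for $l\le cn$ and $\epsilon\le1/n$, a learner who selects the labelled vertices gains at most a constant factor over random sampling in the worst case.

**Scope.** We count vertex updates. With the heap of [MH06], a step of (**P1**) at vertex $i$ costs $O(d_i\log n)$ operations. The lower bound for (**P3**) uses a specially chosen start, and we do not claim it for the constant start suggested in [MH06]. Weighted graphs are not covered.

## 6 Conclusion

On simple unweighted graphs with a small constant fraction of random labels, the worst cases of the three relaxation algorithms fall to order $n$, $n$ and $n^2$, up to the logarithmic factor. No placement of the labels lowers them further. The selection rule matters in both directions: steepest selection beats every fixed order for harmonic interpolation, but under the zero-sum constraint it loses a factor $n$ to its normalized version.

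## A Proof of Lemma 3

Let $v_1,v_2,\dots$ be the vertices in order of discovery, and let $S_i=\{v_1,\dots,v_i\}$. For $i<j$, put $X_i=Y_{i+1}-Y_i$ and let $\rho_i$ be the distance from $v_i$ to $V\setminus S_i$. Write $\mathbb E_i$ for expectation given the walk up to time $Y_i$. We bound each stage in terms of $\rho_i$, and then show that few of the $\rho_i$ can be large.

**One Stage.** The expected exit times from $S_i$ form the vector $\mathbf 1+(\mathbf L|_{S_i})^{-1}\mathbf d'$, where $\mathbf d'$ lists the degrees within $S_i$. By Fact 2,
$$\mathbb E_iX_i\le1+j^2\rho_i\le2j^2\rho_i .$$

The set $S_i$ is connected. Deleting all but one of the edges leaving it lowers only the diagonal of $\mathbf L|_{S_i}$, and so does not decrease any entry of its inverse. The exit times then become hitting times in a connected graph with at most $j$ vertices. Hence all expected exit times from $S_i$ are at most $B_j$.

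We now use Kac's moment argument. For integers $s\ge1$,
$$X_i^s\le s!\sum_{0\le t_1\le\dots\le t_s}\mathbb 1[t_s<X_i],$$
and the Markov property gives $\mathbb E_iX_i^s\le s!\,B_j^{s-1}\,\mathbb E_iX_i$.

Put $\vartheta=27(1-\eta)/(4j^3)$. By Fact 4, $\vartheta B_j\le1-\eta/2$ for $j\ge j_\eta$. Summing the exponential series gives
$$\mathbb E_i\,e^{\vartheta X_i}\le1+\frac{\vartheta\,\mathbb E_iX_i}{1-\vartheta B_j}\le\exp\Big(\frac{27\rho_i}{\eta j}\Big). \tag{11}$$

**All Stages.** If $i<i'$, then $v_{i'}\notin S_i$, so $v_{i'}$ is at distance at least $\rho_i$ from $v_i$. Fix an integer $\rho\ge1$, and consider the indices $i<j$ with $\rho_i\ge\rho$. The open balls of radius $\rho/2$ around these $v_i$ are disjoint, lie in $S_j$, and contain at least $\rho/2$ vertices each. So there are at most $2j/\rho$ such indices. Since every $\rho_i$ is at most $j$, every trajectory satisfies
$$\sum_{i<j}\rho_i\le\sum_{\rho=1}^j\frac{2j}\rho\le2j(1+\log j). \tag{12}$$

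By (11) and successive conditioning, $\prod_{i<j}\exp\big(\vartheta X_i-27\rho_i/(\eta j)\big)$ has expectation at most one. With (12), this gives $\mathbb E\,e^{\vartheta Y_j}\le(ej)^{54/\eta}$. Markov's inequality completes the proof. □
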